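\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator*{\avg}{avg}

\title{Second-Order Optimal Community Detection\\ in the Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Stochastic Block Model with $n$ vertices, $K$ communities of linear size, and edge probabilities $p$ inside communities and $q$ between them. The degree $np$ may diverge arbitrarily slowly. We determine, up to $o(1)$ and uniformly in $s$, the largest probability with which an algorithm can misclassify at most $s$ vertices. It equals $\PP\{\Poi(\lambda)\le s\}$, where $\lambda/n$ is the Bayes error for the root of the associated Galton--Watson tree. One polynomial-time algorithm, a spectral method followed by belief propagation, attains it for all $s$ at once. Hence at most $s$ errors can be achieved with high probability if and only if
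\[
(s+1-\lambda)/\sqrt{\lambda}\longrightarrow\infty .
\]
Earlier results locate this threshold up to a constant factor, by comparison with the expected number $\lambda_1$ of errors of an oracle that knows all labels but one. We show that this oracle cannot always be matched at second order. For bounded $p/q$, it gives the correct law if and only if $\lambda_1=o(p^{-2/3})$.
\end{abstract}

\section{Introduction}

The Stochastic Block Model (SBM) is the standard setting in which to ask how accurately the communities of a network can be recovered. Each vertex $v$ of $V=\{1,\dots,n\}$ has a hidden label $\sigma_v\in[K]$. Two vertices with labels $k$ and $l$ are joined in the observed graph $G$ with probability $P_{kl}$, independently of other pairs, where $P_{kk}=p$ and $P_{kl}=q$ for $k\ne l$. The number $K\ge2$ and the community proportions $0<\alpha_1\le\dots\le\alpha_K$ are fixed. We speak of a \emph{fixed partition} when $\sigma$ is deterministic with community sizes $\alpha_kn+O(\sqrt n)$, and of a \emph{random partition} when the labels are i.i.d.\ with law $\alpha$. As in Yun and Proutiere \cite{YP14}, we assume that for a fixed $\epsilon>0$,
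\[
np\to\infty,\qquad p\ge(1+\epsilon)q,\qquad p=o(1/\log^2n).
\]
We write $N$ for the number of misclassified vertices, minimized over renamings of the communities. The main theorem of \cite{YP14} shows that a spectral algorithm has $N\le s$ with high probability when $s=o(n)$ and
\begin{equation}\label{eq:old}
\liminf_{n\to\infty}\frac{n\big(\alpha_1p+\alpha_2q-(\alpha_1+\alpha_2)p^{\frac{\alpha_1}{\alpha_1+\alpha_2}}q^{\frac{\alpha_2}{\alpha_1+\alpha_2}}\big)}{\log(n/s)}>1 .
\end{equation}

We replace this sufficient condition by the optimal law of $N$. Consider the Galton--Watson tree whose root $o$ has a label of law $\alpha$, and in which a vertex of label $k$ has $\Poi(M_{kl})$ children of label $l$, where $M_{kl}=n\alpha_lP_{kl}$. Let $\pi^r$ be the posterior law of $\sigma_o$ given the tree and the labels at depth $r$ and beyond. Put
\[
\rho_r=\E\big[1-\max_k\pi^r(k)\big],\qquad \lambda=n\lim_{r\to\infty}\rho_r,\qquad \lambda_1=n\rho_1 .
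\]
The limit exists because $\rho_r$ is nondecreasing. We give a polynomial-time algorithm for which $N$ is asymptotically $\Poi(\lambda)$, for both fixed and random partitions. We also show that for a random partition no algorithm does better, at any quantile. So for integers $s\ge 0$, the necessary and sufficient condition for $N\le s$ with high probability is
\begin{equation}\label{eq:new}
(s+1-\lambda)/\sqrt\lambda\longrightarrow\infty .
\end{equation}

The number $\lambda_1$ is the usual benchmark: the expected number of errors when each vertex is classified with all other labels known. Although $\lambda\sim\lambda_1$, this is not enough to decide (\ref{eq:new}), which requires $\lambda$ to within $\sqrt\lambda$. For bounded $p/q$ we prove that $\lambda-\lambda_1\asymp p\lambda_1^2$. Once $\lambda_1\gg p^{-2/3}$, every algorithm therefore misses the benchmark by a diverging number of standard deviations.

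The results have two qualifications. The algorithm needs only $G$ and $K$ when $nq\ge1$, but when $nq<1$ we also give it $q$. The lower bound applies to algorithms that know $(\alpha,p,q)$, but not to algorithms that are told the exact realized community sizes.

\section{Previous Results}

{\bf Exact Detection.} The threshold for $N=0$ with two equal communities is due to Abbe, Bandeira and Hall \cite{ABH} and to Mossel, Neeman and Sly \cite{MNSa}. The criterion in \cite{MNSa} is necessary and sufficient even at the critical point. Abbe and Sandon \cite{AS} found the threshold for general block models in terms of the Chernoff--Hellinger divergence. The case $s=0$ of our theorem gives the optimal success probability, $e^{-\lambda}+o(1)$, throughout the critical window.

\medskip\noindent
{\bf Asymptotically Accurate Detection.} Zhang and Zhou \cite{ZZ} obtained the minimax error exponent, and Gao et al.\ \cite{GMZZ} attained it efficiently. The necessity of (\ref{eq:old}) was conjectured in \cite{YP14}. The correct exponent was identified in \cite{YP16}; it is of Chernoff--Hellinger type and agrees with (\ref{eq:old}) when $\alpha_1=\alpha_2$. See \cite{APY,LWY} for guarantees in expectation. The sharpest results we know are those of Zhou and Li \cite{ZL} and Zhou \cite{Z26}, whose algorithms come within a constant factor of the oracle risk. These papers allow more general block matrices than we do, with entries of comparable size. In the model of \cite{YP14}, we reduce the uncertainty from a constant factor to an additive $o(\sqrt\lambda)$ and identify the fluctuations.

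\medskip\noindent
{\bf Partial Recovery.} For bounded degrees and a strong enough signal, Mossel, Neeman and Sly \cite{MNSb} showed that the optimal fraction of errors for two equal communities is given, up to $o(1)$, by reconstruction on a tree. Chin and Sly \cite{CS} extended this to more communities. Our improvement step is that of \cite{MNSb}: delete a ball, cluster the rest, and run belief propagation inwards. The difference lies in the analysis, since we need the fraction of errors to within $o(n^{-1/2})$, together with its law.

\medskip\noindent
We also use the moment method of Anandkumar, Hsu and Kakade \cite{AHK}, Le Cam's device of discretizing a preliminary estimator, van den Berg's disagreement argument \cite{vdB}, Peierls' bound, and Lindeberg's replacement method.

\section{The Algorithm and Its Performance}

Let $A$ be the adjacency matrix and $B_r(v)$ the ball of radius $r$ around $v$. Let $T_v^r$ be the spanning tree of this ball in which each vertex is attached to its lowest-numbered neighbor closer to $v$. Write $\theta=(\alpha,p,q)$ and $d_k=\sum_lM_{kl}$. Given a tree cut at depth $h$, with a vector $\phi_y\in[0,1]^K$ at each vertex $y$ of depth $|y|=h$, a labeling $\xi$ has weight
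\begin{equation}\label{eq:W}
W(\xi)=\alpha_{\xi_o}\prod_{|x|<h}e^{-d_{\xi_x}}\prod_{y\text{ child of }x}M_{\xi_x\xi_y}\prod_{|y|=h}\phi_y(\xi_y).
\end{equation}
Let $\pi^\phi$ be the root marginal of the normalized weights. Belief propagation computes it in one pass. If each $\phi_y$ is the indicator of $\sigma_y$, then $\pi^\phi=\pi^h$.

\begin{algorithm}[t]
\caption{Spectral Propagation}\label{alg:main}
\begin{algorithmic}
\STATE {\bf Input:} $G$ and $K$ (and $q$, if $nq<1$). Renumber the vertices uniformly at random.
\STATE {\bf 1. Spectral decomposition.} $V'\leftarrow\{1,\dots,\lfloor n/2\rfloor\}$ and $\tau\leftarrow\Spec(G[V'])$.
\STATE Below, each output of $\Spec$ is renamed so as to agree best with $\tau$.
\STATE If the average degree $\bar d$ exceeds $\log^2n$, assign each $v$ to the class of $\Spec(G-v)$ to which it has the largest edge density, and stop.
\STATE {\bf 2. Parameter estimation.} Compute $\theta'$ and $D$ as in the text. Set $t\leftarrow2+\lceil\log n/\sqrt D\rceil$.
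\STATE {\bf 3. Improvement.} Draw $\zeta$ uniformly from $[0,n^{-2}]^K$.
\FOR{$v\in V$}
\STATE $\tau^v\leftarrow\Spec(G-B_{t-1}(v))$
\STATE For $y$ at depth $t$ in $T^t_v$, set $\phi_y(j)\leftarrow1$ if $j=\tau^v_y$, and $\phi_y(j)\leftarrow1/D$ otherwise
\STATE $\hat\pi_v\leftarrow\pi^\phi$, computed on $T_v^t$ with parameters $\theta'$
\ENDFOR
\STATE {\bf Output:} the labels $\arg\max_k\{\hat\pi_v(k)+\zeta_k\}$, $v\in V$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Spec$}\label{alg:spec}
\begin{algorithmic}
\STATE {\bf Input:} a graph with $n'$ vertices and average degree $\bar d'$.
\STATE In its adjacency matrix, zero the rows and columns of the $\lfloor n'/(K\bar d')\rfloor$ vertices of largest degree.
\STATE $\hat A\leftarrow$ best rank-$K$ approximation of the result.
\STATE {\bf Output:} a deterministic constant-factor approximate $K$-means clustering of the rows of $\hat A$.
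\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:main} has three steps. Its output is arbitrary if some operation is undefined.

\smallskip\noindent
{\bf 1. Spectral decomposition.} A trimmed spectral method (Algorithm \ref{alg:spec}) gives a rough clustering $\tau$ of half of the vertices.

\smallskip\noindent
{\bf 2. Parameter estimation.} Errors in $\tau$ can bias plug-in estimates by much more than $n^{-1/2}$, so we use moments. For $x\in V'$, let $z_x\in\mathbb R^K$ be the basis vector of index $\tau_x$ divided by $|\tau^{-1}(\tau_x)|$. Let $\iota=(1,\dots,K)^\top$ and $X_v=\sum_{x\in V'}A_{vx}z_x$. With averages over $V\setminus V'$ and sums over distinct vertices of $V'$, set
\begin{align*}
Q_1&=\avg_vX_v,& Q_2&=\avg_v\sum_{x,y}A_{vx}A_{vy}z_xz_y^\top,\\
Q_3&=\avg_v\sum_{x,y,y'}A_{vx}A_{vy}A_{vy'}\langle\iota,z_{y'}\rangle z_xz_y^\top,& Q_4&=\avg_{u\ne v}A_{uv}X_uX_v^\top .
\end{align*}
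The $k$-th column of $\hat\Psi$ is the eigenvector of $Q_3Q_2^{-1}$ for its $k$-th smallest eigenvalue, scaled so that its inner product with $\iota$ equals that eigenvalue. Put
\[
\hat\alpha=\hat\Psi^{-1}Q_1,\qquad \hat P=(\hat\Psi\diag\hat\alpha)^{-1}Q_4(\hat\Psi\diag\hat\alpha)^{-\top},\qquad \hat p=\hat P_{11},\qquad \hat q=\hat P_{12},
\]
with $\hat q=q$ instead if $q$ is given. To \emph{round} $x$ with mesh $h$ is to replace it by $\exp(h\lfloor h^{-1}\log x+u\rfloor)$, where the offset $u$ is uniform on $[0,1]$. We round $\bar d$ with mesh $1$ to get $D$. We then round all of $\hat\alpha_k,\hat p,\hat q$ with mesh $D^2/\sqrt n$ and one new offset, and normalize the proportions. This gives $\theta'$.

\smallskip\noindent
{\bf 3. Improvement.} Each vertex is classified from its ball of radius $t$. The perturbation $\zeta$ breaks near-ties.

\begin{theorem}\label{thm:main}
\emph{(i)} For a fixed or a random partition, Spectral Propagation runs in polynomial time and satisfies
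\[
\sup_{s\ge0}\big|\PP\{N\le s\}-\PP\{\Poi(\lambda)\le s\}\big|\longrightarrow0 .
\]
\emph{(ii)} For a random partition, every algorithm, even one that knows $(\alpha,p,q)$ and $s$ and has unlimited time, satisfies
\[
\PP\{N\le s\}\le\PP\{\Poi(\lambda)\le s\}+o(1),
\]
uniformly in $s$ and in the algorithm.
\end{theorem}

\begin{theorem}\label{thm:gap}
We always have $\lambda\sim\lambda_1$. If $p/q$ is bounded, then $\lambda-\lambda_1\asymp p\lambda_1^2$. In that case $\lambda$ can be replaced by $\lambda_1$ in Theorem \ref{thm:main}(i) if and only if $\lambda_1=o(p^{-2/3})$.
\end{theorem}

Condition (\ref{eq:new}) is equivalent to $\PP\{\Poi(\lambda)\le s\}\to1$, so it is necessary and sufficient. To recover (\ref{eq:old}), note that its numerator is the Chernoff exponent of the rule that assigns the root to the class maximizing its number of children divided by $\alpha_k$. Thus (\ref{eq:old}) implies $\lambda\sim\lambda_1=o(s)$, and Markov's inequality applies.

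As an illustration, take two equal communities with $p=a\log(n)/n$ and $q=b\log(n)/n$, where $a$ and $b$ converge to distinct positive limits. Put $I=\frac{a+b}2-\sqrt{ab}$. Here $\rho_1=\PP\{X<Y\}+\frac12\PP\{X=Y\}$ for independent $X\sim\Poi(np/2)$ and $Y\sim\Poi(nq/2)$. The Bessel function formula for the law of $X-Y$ gives
\[
\lambda\sim c_{a,b}\frac{n^{1-I}}{\sqrt{\log n}},\qquad c_{a,b}=\frac{\sqrt a+\sqrt b}{2(\sqrt a-\sqrt b)\sqrt{2\pi\sqrt{ab}}}.
\]
\begin{itemize}
\item Exact reconstruction: if $(1-I)\log n=\frac12\log\log n+x$ with $x$ fixed, the best probability of making no error is $\exp(-c_{a,b}e^x)+o(1)$.
\item Accurate reconstruction: for fixed $I\in(1/3,1)$, our algorithm has $(N-\lambda_1)/\sqrt{\lambda_1}$ asymptotically standard normal, and this is optimal. For fixed $I\le1/3$ and a random partition, the same quantity tends to $+\infty$ in probability under every algorithm.
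\end{itemize}

\appendix
\section{Proof of Theorem \ref{thm:main}}

\subsection{Preliminaries}

Write
\[
d=np,\qquad \nu=\max(\lambda,1),\qquad \delta=d^3/\sqrt n,\qquad H=\tfrac12(\alpha_1+\alpha_2)n(\sqrt p-\sqrt q)^2\asymp d .
\]
We assume $d\le\log^3n$ unless stated otherwise. For probability vectors, $\|\cdot\|$ is the total variation distance. Positive constants are denoted by $c$ and $C$. The symbol $\kappa$ stands for a sequence of the form $e^{-H+o(d)}$. Like $C$, it may change from line to line, but it never depends on a depth. Terms of size $n^{-\omega(1)}$ are called \emph{negligible}. We omit them from the bounds in Lemmas \ref{lem:stable}--\ref{lem:transfer} and their proofs, where they are only ever multiplied by powers of $n$ or raised to fixed positive powers.

A parameter vector is \emph{$\gamma$-close} if each coordinate is within a factor $1\pm\gamma$ of that of $\theta$. A deterministic pair $(\theta',D)$ is \emph{admissible} if $\theta'$ is $\delta$-close and $D\asymp d$. The corresponding depth $t$ makes $(Cd)^{Ct}=n^{o(1)}$ and $\kappa^t$ negligible. Let $\theta_\sigma$ be $\theta$ with $\alpha$ replaced by the proportions of $\sigma$, and let $\delta_\sigma$ be the least $\gamma$ for which it is $\gamma$-close. Call $\sigma$ \emph{regular} if $\delta_\sigma\le n^{-0.4}$. In both models $\sigma$ is regular up to negligible probability, and $\E\delta_\sigma=O(n^{-1/2})$.

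Domination by a branching process and Minkowski's inequality give, in the tree and in the graph given $\sigma$,
\[
(\E|B_r(v)|^m)^{1/m}\le(C_md)^r\qquad(r,m\ge1).
\]
Hence $|B_t(v)|\le n^{0.01}$ up to negligible probability. We call trees of at most this size \emph{small}. We will often use the following rule, for $j\ge1$:
\begin{equation}\label{eq:absorb}
0\le X\le1,\quad \E X\le\kappa^j,\quad (\E|Y|^m)^{1/m}\le(C_md)^{Cj}\ \text{ for all }m\quad\Longrightarrow\quad \E|XY|\le\kappa^j .
\end{equation}
Indeed, H\"older's inequality gives the bound $(C_md)^{Cj}\kappa^{j(1-1/m)}$, and $m$ is arbitrary.

Given an admissible pair, let $\pi_v^r$ be $\pi^r$ evaluated with parameters $\theta'$ on $T_v^r$ and the true labels. In particular $\pi_v^0$ is the point mass at $\sigma_v$. Define
\[
w_{v,r}=\|\pi_v^{r+1}-\pi_v^r\|,\qquad w_v=w_{v,0}=1-\pi_v^1(\sigma_v),\qquad \sigma_v^\star=\arg\max_k\{\pi_v^t(k)+\zeta_k\}.
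\]
We use the same notation at the root $o$ of the tree. The rule $\sigma^\star$ is local, but it uses hidden labels.

The first lemma covers Steps 1 and 2 of the algorithm.

\begin{lemma}\label{lem:spec}
\emph{(a)} On an SBM with between $n/3$ and $n$ vertices and proportions $\alpha+o(1)$, $\Spec$ misclassifies $O(n/d)$ vertices with probability $1-O(n^{-3})$. This does not require $d\le\log^3n$.

\emph{(b)} Rename the communities so that $\tau$ agrees best with $\sigma$. With high probability, Step 2 returns an admissible pair that depends only on $n$, $\theta$ and the rounding offsets.
\end{lemma}

The next two lemmas concern the tree.

\begin{lemma}\label{lem:tree}
\emph{(a)} $\rho_1\ge e^{-2H+cd}$.

\emph{(b)} Generate the tree, and compute posteriors, with the same $n^{-0.3}$-close parameters. Given the labeled tree, let the vectors $\phi_y$ at depth $h$ be independent, with laws depending only on $\sigma_y$. Suppose that $\phi_y(\sigma_y)>0$ and $\E[\sum_{j\ne\sigma_y}\sqrt{\phi_y(j)/\phi_y(\sigma_y)}\mid\sigma_y]\le d^{-1/4}$. Then $\E\|\pi^r-\pi^\phi\|\le\kappa^{r+1}$ for $0\le r<h$. In particular $\E w_{o,r}\le\kappa^{r+1}$.

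For the parameters $\theta$ themselves, neither part requires $d\le\log^3n$.
\end{lemma}

Since $\rho_{r+1}-\rho_r\le\E w_{o,r}$, it follows that $\lambda-n\rho_t$ is negligible and that
\begin{equation}\label{eq:scales}
\lambda\le n\kappa,\qquad 0\le\lambda-\lambda_1\le n\kappa^2=o(\lambda),\qquad \sqrt n\,\kappa=o(\sqrt\lambda).
\end{equation}

\begin{lemma}\label{lem:stable}
Let $\theta',\theta''$ be $\gamma$-close, with $\gamma\le n^{-0.3}$. Compute posteriors with $\theta'$, and let $\rho'_r$ be $\rho_r$ for $\theta'$.

\emph{(a)} If $r<t$ and $f$ is a function of the labeled tree up to depth $r+1$ with $|f|\le w_{o,r}$, then $|\E_{\theta''}f-\E_{\theta'}f|\le\gamma\kappa^{r+1}$.

\emph{(b)} $|\rho_r'-\rho_r|\le\gamma\kappa$ for $r\le t$, and $|\PP_{\theta''}\{\sigma_o^\star\ne\sigma_o\}-\rho_t|\le\gamma\kappa+n^{-2}$ for every $\zeta$.
\end{lemma}

The following estimates carry these facts over to the graph. In Lemmas \ref{lem:local}--\ref{lem:transfer}, $(\theta',D)$ is any admissible pair.

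\begin{lemma}\label{lem:local}
Condition on a regular $\sigma$ and let $1\le r\le t$. In (a) and on the right side of (b), $v$ is a uniform vertex.

\emph{(a)} For each small labeled tree $T$, $\PP\{T_v^r\cong T\}$ is $1+O(n^{-0.9})$ times its Galton--Watson probability under $\theta_\sigma$, and $1+o(1)$ times that under $\theta'$. Given $T_v^r\cong T$, the probability that $B_r(v)$ spans a cycle or meets a fixed set $\Gamma$ is $O(p|T|^2+|\Gamma||T|/n)$.

\emph{(b)} If $f_u\in[-1,1]$ is determined by $G[B_r(u)]$ for each $u$, then for every $m>1$,
\[
\Var\sum_uf_u\le n(C_md)^{Cr}(\E|f_v|)^{1-1/m}.
\]

\emph{(c)} Let $u\ne v$, and let $\tilde w_u$ be $w_u$ computed either in $G$ or in $G-v$. Then $\E w_v\le\kappa$, $\E A_{uv}\tilde w_u\le p\kappa$ and $\E A_{uv}\tilde w_uw_v\le p\kappa^2$.
\end{lemma}

\begin{lemma}\label{lem:ideal}
In either model, name the classes of $\tau$ to agree best with $\sigma$, and run Step 3 with $(\theta',D)$. With probability $1-O(n^{-2})$, $\|\hat\pi_v-\pi_v^t\|\le n^{-4}$ for all $v$. With high probability, the output is $\sigma^\star$.
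\end{lemma}

The key lemma describes the errors of an \emph{arbitrary} estimator. To fix the names of the communities, we reveal the labels on an independent uniform set $\Lambda$ of $\lceil n^{1/3}\rceil$ vertices.

\begin{lemma}\label{lem:decomp}
For a random partition, let $\hat\sigma$ be a function of $(G,\Lambda,\sigma_\Lambda)$ and of independent randomness. Put
\[
N^\circ=|\{v:\hat\sigma_v\ne\sigma_v\}|,\qquad \Delta=\sum_v\big(\max\pi_v^t-\pi_v^t(\hat\sigma_v)\big)\ge0 .
\]
There are an integer-valued $N^*\le N^\circ$ and a random variable $S$ such that
\begin{gather*}
N^\circ=N^*+(\lambda-\lambda_1)+\Delta+S+o_P(\sqrt\nu),\qquad \E|S|\le C\sqrt{\min(\nu,\E\Delta)}+o(\sqrt\nu),\\
\sup_s|\PP\{N^*\le s\}-\PP\{\Poi(\lambda_1)\le s\}|\to0 .
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem:transfer}
A random partition and a randomly renumbered fixed partition can be coupled, with their graphs, so that the two values of $|\{v:\sigma^\star_v\ne\sigma_v\}|$ differ by $o_P(\sqrt\nu)$.
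\end{lemma}

\noindent{\bf Proof of Theorem \ref{thm:main}:}
The algorithm makes $n+1$ calls to $\Spec$ and at most $n$ passes over trees, so it runs in polynomial time. For the probability statements we may pass to subsequences.

\emph{Large degrees.} If $d\ge\frac12\log^2n$, then $\lambda\to0$ by (\ref{eq:scales}), and (ii) is trivial. The edges at $v$ are independent of $G-v$ given $\sigma$. By Lemma \ref{lem:spec}(a) and Chernoff's bound, the density rule of Step 1 errs at $v$ with probability $O(n^{-3}+e^{-cd})$, so it is exact with high probability. With high probability this rule is used if $d>\log^3n$ and is not used if $d<\frac12\log^2n$. It therefore suffices to analyze Steps 2--3, and to prove (ii), for $d\le\log^3n$. We may assume that $\lambda$ converges in $[0,\infty]$.

\emph{Proof of (i).} Condition on the rounding offsets. By Lemma \ref{lem:spec}(b), we may run Step 3 with a deterministic admissible pair and with the classes of $\tau$ correctly named. The renaming does not affect the law of $\zeta$ or its independence.

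Take a random partition first. By Hoeffding's inequality, the correct names can be read from $\sigma_\Lambda$ with probability $1-O(n^{-2})$. So Lemma \ref{lem:decomp} applies to the output, and Lemma \ref{lem:ideal} gives $\E\Delta=o(1)$. Hence
\[
N^\circ=N^*+\lambda-\lambda_1+o_P(\sqrt\nu).
\]
If $\lambda\to\infty$, then $(N^\circ-\lambda)/\sqrt\lambda$ is asymptotically standard normal, since $\lambda\sim\lambda_1$. If $\lambda$ is bounded, then $\lambda-\lambda_1\to0$, and the integers $N^\circ$ and $N^*$ are equal with high probability. In both cases $N^\circ=o_P(n)$, so $N=N^\circ$ with high probability, and (i) follows. Lemmas \ref{lem:ideal} and \ref{lem:transfer} extend it to fixed partitions.

\emph{Proof of (ii).} Take any sequence of algorithms and of values $s$, and set $(\theta',D)=(\theta,d)$. Since $\lambda=o(n)$, we may assume $s\le\alpha_1n/10$. Rename the output $\hat\sigma$ to agree best with $\sigma$ on $\Lambda$. When $N\le s$, this finds the best renaming up to negligible probability. Thus $\PP\{N\le s\}\le\PP\{N^\circ\le s\}+o(1)$. For bounded $\lambda$, the inequality $N^\circ\ge N^*$ finishes the proof.

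Suppose $\lambda\to\infty$. Compute the vectors $\hat\pi_v$, with names read from $\sigma_\Lambda$, and let $\hat\Delta=\sum_v(\max\hat\pi_v-\hat\pi_v(\hat\sigma_v))$. By Lemma \ref{lem:ideal}, $|\hat\Delta-\Delta|\le2n^{-3}$ with probability $1-O(n^{-2})$. On $\{\hat\Delta>\lambda^{3/4}\}$, Lemma \ref{lem:decomp} gives $N^\circ\ge\lambda+\lambda^{3/4}-O_P(\sqrt\lambda)$.

Define a second estimator, equal to $\hat\sigma$ when $\hat\Delta\le\lambda^{3/4}$ and to $(\arg\max\hat\pi_v)_v$ otherwise. It has $\E\Delta=o(\lambda)$. By Lemma \ref{lem:decomp} it makes at least $N^*+\lambda-\lambda_1-o_P(\sqrt\lambda)$ errors, with its own $N^*$. Combining the two events, $\PP\{N^\circ\le\lambda+x\sqrt\lambda\}\le\Phi(x)+o(1)$ for each fixed $x$, where $\Phi$ is the normal distribution function. By monotonicity this is uniform in $x$, which proves (ii). \qed

\subsection{Proof of Lemma \ref{lem:spec}}

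(a) We use the main theorem of \cite{LLV}. Consider a graph on $n'$ vertices with independent edges whose largest probability is $p$. With probability $1-n'^{-3}$, removing the edges at any set of at most $10/p$ vertices leaves a matrix $A'$ with $\|A'-\E A\|_{\rm op}\le C(\sqrt{n'p}+\sqrt{d_{\max}})$, where $d_{\max}$ is the largest remaining degree.

Up to negligible probability, $n'p/(2K)\le\bar d'\le2d$. So we trim at most $2/p$ vertices and at least $s_0=\lfloor n'/(2Kd)\rfloor$. The probability that some $s_0$ vertices have total degree above $2ds_0$ is at most $(Cd)^{s_0}e^{-cds_0}$, which is negligible. Thus $d_{\max}\le2d$.

The matrix $P^\sigma=(P_{\sigma_u\sigma_v})_{u,v}$ has rank $K$ and differs from $\E A$ only on the diagonal. Hence $\|\hat A-P^\sigma\|_F^2\le8K\|A'-P^\sigma\|_{\rm op}^2=O(d)$. Since $P^\sigma$ has $K$ distinct rows, the bound $O(d)$ persists when each row of $\hat A$ is replaced by its cluster center. Distinct rows of $P^\sigma$ are at squared distance at least $cnp^2$. So for all but $O(d/(np^2))=O(n/d)$ vertices, the center is within a third of the minimal row distance from the true row. Each community contains such vertices, and different communities cannot share such a center. As there are only $K$ centers, these vertices are correctly clustered.

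(b) Condition on $\sigma$ and $G[V']$. Let $\Psi$ have columns $\mu_k=\E[X_v]$, for $v\notin V'$ of label $k$. By (a), $\Psi=P+O(p/d)$. Since $p-q\ge cp$, the matrix $\Psi/p$ and its inverse are bounded. The entries of $L=\diag(\langle\iota,\mu_k\rangle)$ are of order $p$ and increase with gaps of order $p$.

All moments of $X_v/p$ are bounded, and the proportions in $V\setminus V'$ are $\alpha+O_P(n^{-1/2})$. Excluding repeated indices changes the means of $Q_2/p^2$ and $Q_3/p^3$ by $O(1/n)$. Chebyshev's inequality gives
\begin{align*}
Q_1&=\Psi\alpha+O_P(pn^{-1/2}),& Q_2&=\Psi\diag(\alpha)\Psi^\top+O_P(p^2n^{-1/2}),\\
Q_3&=\Psi L\diag(\alpha)\Psi^\top+O_P(p^3n^{-1/2}),& Q_4&=\Psi\diag(\alpha)P\diag(\alpha)\Psi^\top+O_P(p^3n^{-1/2}).
\end{align*}
For $Q_4$, condition first on the $X_v$. The conditional variance is $O_P(p^5/n^2)=O_P(p^6/n)$, and the conditional mean is a quadratic form in the community averages of $X_v$, up to $O_P(p^3/n)$.

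Without the error terms, $Q_3Q_2^{-1}=\Psi L\Psi^{-1}$, and Step 2 recovers $\alpha$ and $P$ exactly. After scaling by $p$, every operation is uniformly Lipschitz near these values. So $\hat\alpha=\alpha+O_P(n^{-1/2})$ and $\hat P=P+O_P(pn^{-1/2})$. When $q$ is estimated we have $p/q\le d$, so every estimate has logarithmic error $O_P(d/\sqrt n)$. Also $\bar d/\sum_k\alpha_kd_k\to1$ in probability. Each logarithmic error is thus $o_P$ of its mesh. Because the offsets are uniform, each estimate is rounded to the same value as its target with high probability. \qed

\subsection{Proof of Lemma \ref{lem:tree}}

(a) The \emph{overlap} of two laws is the sum of their pointwise minimum. We have $\rho_1\ge\alpha_1O_{12}$, where $O_{12}$ is the overlap of $\Poi(\alpha_1np)\otimes\Poi(\alpha_2nq)$ and $\Poi(\alpha_1nq)\otimes\Poi(\alpha_2np)$. These laws are obtained by thinning from the same pair with $\alpha_1$ replaced by $\alpha_2$, and thinning cannot decrease the overlap. In the latter pair, both laws give the point $(j,j)$ the mass
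\[
e^{-\alpha_2n(\sqrt p-\sqrt q)^2}\,\PP\{\Poi(\alpha_2n\sqrt{pq})=j\}^2 .
\]
At the mode the last factor is at least $c/d$. Finally, $2H-\alpha_2n(\sqrt p-\sqrt q)^2\ge cd$.

(b) Given the tree and $\phi$, draw $\xi$ with probability proportional to (\ref{eq:W}), independently of $\sigma$. Let $\mathcal C$ be the component of the root in $\{x:\xi_x\ne\sigma_x\}$, possibly empty. Condition also on the labels $\sigma$ at depth $r$ and beyond. On pairs for which $\mathcal C$ does not reach depth $r$, exchanging $\sigma$ and $\xi$ on $\mathcal C$ is an involution. It preserves $W(\sigma)W(\xi)$ and exchanges the root labels. Therefore
\[
\E\|\pi^r-\pi^\phi\|\le\PP\{\mathcal C\text{ reaches depth }r\}.
\]

A \emph{modification} is a labeling $\eta$ that differs from $\sigma$ exactly on a connected set containing $o$. Suppose that $\mathcal C$ is this set and $\xi=\eta$ on it. Resetting $\xi$ to $\sigma$ on $\mathcal C$ is injective and divides the weight by $W(\eta)/W(\sigma)$. So, given the labeled tree and $\phi$, this event has probability at most $\min(1,W(\eta)/W(\sigma))\le\sqrt{W(\eta)/W(\sigma)}$.

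Let $Z_h(k,j)$ be the expected sum of these square roots over modifications with $\eta_o=j$, given $\sigma_o=k$, omitting the factor $\sqrt{\alpha_j/\alpha_k}$. Let $z_h=\max_k\sum_{j\ne k}Z_h(k,j)$, so that $z_0\le d^{-1/4}$. Each child of the root is either unchanged or the root of a modification of its own subtree. The product formula for Poisson processes gives
\begin{align*}
Z_h(k,j)&=\exp\Big(-\frac{d_k+d_j}2+\sum_l\sqrt{M_{kl}M_{jl}}+\sum_l\sum_{i\ne l}\sqrt{M_{kl}M_{ji}}\,Z_{h-1}(l,i)\Big)\\
&\le\exp\big(-H+o(1)+Cdz_{h-1}\big).
\end{align*}
By induction, $z_h\le\kappa\le d^{-1/4}$ for all $h\ge1$.

Define $z_{h,r}$ in the same way, keeping only modifications that reach depth $r$. For $r\ge1$, such a modification reaches depth $r-1$ in the subtree of some child. Summing over that child with Mecke's formula gives $z_{h,r}\le Cd\kappa\,z_{h-1,r-1}$. Thus $z_{h,r}\le\kappa^{r+1}$ for $r<h$. The last assertion is the case where $h=r+1$ and each $\phi_y$ is the indicator of $\sigma_y$. \qed

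\subsection{Proof of Lemma \ref{lem:stable}}

Let $T$ be the tree up to depth $r+1$. When $T$ is small, (\ref{eq:W}) shows that the likelihood ratio of the labeled tree between $\theta''$ and $\theta'$ is $1+O(\gamma d|T|)$. Part (a) follows from Lemma \ref{lem:tree} and (\ref{eq:absorb}).

For (b), telescoping gives, up to an error of at most $n^{-2}$,
\[
\one\{\sigma_o^\star\ne\sigma_o\}=\sum_{r<t}(\pi^{r+1}-\pi^r)(\sigma_o^\star)+\sum_{r<t}(\max\pi^r-\max\pi^{r+1}).
\]
By (a), the second sum has $\theta''$-mean $\rho'_t+O(\gamma\kappa)$. For the $r$-th term of the first sum, condition on the tree and on the labels at depth $r+1$ and beyond. This fixes $\sigma_o^\star$, and the conditional mean under $\theta'$ is zero. The conditional laws under $\theta'$ and $\theta''$ have ratio $1+O(\gamma d|T|)$, and the term is bounded by $w_{o,r}$. So its $\theta''$-mean is $O(\gamma\kappa^{r+1})$.

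Hence the error probability under $\theta''$ is within $\gamma\kappa+n^{-2}$ of $\rho'_t$. The same argument applies at each depth $r\le t$, and with $\zeta=0$ the term $n^{-2}$ disappears. Taking $\theta''=\theta$ and using the optimality of the Bayes rule gives $\rho_r\le\rho_r'+\gamma\kappa$. Exchanging $\theta$ and $\theta'$ gives the reverse inequality. \qed

\subsection{Proof of Lemma \ref{lem:local}}

(a) Fix a label-preserving placement of $T$ in $V$. It is the tree $T_v^r$ of its root exactly when its edges are present, no vertex of depth less than $r$ has a neighbor outside it, and certain pairs inside it are absent. This has probability
\[
\prod_{xy\in T}P_{\sigma_x\sigma_y}\cdot\exp\Big(-\sum_{|x|<r}\sum_ln_lP_{\sigma_xl}+O(p|T|^2+np^2|T|)\Big),
\]
where $n_l$ is the size of community $l$. There are $(1+O(|T|^2/n))\prod_{x\in T}n_{\sigma_x}/|\mathrm{Aut}\,T|$ placements. Multiplying these expressions and dividing by $n$ gives the Galton--Watson probability under $\theta_\sigma$, with the stated error. The likelihood ratio to $\theta'$ is $1+O((\delta+\delta_\sigma)d|T|)=1+o(1)$. All placements are equally likely up to a factor $1+o(1)$. Given the placement, each further pair inside it is an edge with probability at most $p$. The last claim follows.

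(b) Let $F=\sum_uf_u$. The Efron--Stein inequality gives $\Var F\le\sum_e\E(F(G)-F(G-e))^2$. For $e=\{x,y\}$, the set $B_r(e)=B_r(x)\cup B_r(y)$ does not depend on whether $e$ is present, and it contains every $u$ whose term is affected by $e$. So
\[
(F(G)-F(G-e))^2\le2A_e|B_r(e)|\sum_{u\in B_r(e)}\big(f_u(G)^2+f_u(G-e)^2\big).
\]
For $g\ge0$ we have $\E A_eg(G-e)\le2p\,\E g(G)$. Hence $\Var F\le2\sum_u\E f_u^2Y_u$, where
\[
Y_u=\sum_{e:\,u\in B_r(e)}(A_e+2p)|B_r(e)|\le|B_{2r+1}(u)|^3+2d|B_r(u)|\Big(|B_{2r}(u)|+\frac1n\sum_y|B_r(y)|\Big).
\]
H\"older's inequality concludes.

(c) With $k=\sigma_v$, and primes referring to $\theta'$,
\[
w_v\le\sum_{j\ne k}\sqrt{\frac{\pi_v^1(j)}{\pi_v^1(k)}}\le C\sum_{j\ne k}e^{(d'_k-d'_j)/2}\prod_{x:\,A_{vx}=1}\sqrt{\frac{P'_{j\sigma_x}}{P'_{k\sigma_x}}}.
\]
The mean of the product, with or without the factor $x=u$, is at most $\exp(\sum_l\sqrt{M_{kl}M_{jl}}-d_k+o(1))$. So each summand has mean at most $\kappa$. The products at $u$ and $v$ are independent apart from the edge $uv$. With $l=\sigma_u$, this edge contributes its probability $P_{kl}$, times at most two factors that are each at most $\sqrt{p'/P'_{kl}}$. The total contribution is at most $2p$, and it is zero if $P_{kl}=0$. \qed

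\subsection{Proof of Lemma \ref{lem:ideal}}

Fix a regular $\sigma$ with proportions $\alpha+o(1)$ on $V'$. Given $T_v^{t-1}$, the graph $G-B_{t-1}(v)$ is an SBM, independent of the edges that join it to depth $t-1$. By Lemma \ref{lem:spec}(a), with probability $1-O(n^{-2})$ all calls to $\Spec$ make $O(n/d)$ errors. Naming $\tau^v$ by agreement with $\tau$ is then the same as naming it by agreement with $\sigma$. We use the latter naming, which depends only on $\sigma$ and $G-B_{t-1}(v)$.

Let $\Pi_{lj}$ be the fraction of the remaining vertices of community $l$ to which $\tau^v$ gives label $j$. The matrix $\Pi$ has at most $(n+1)^{K^2}$ possible values. Fix a value whose off-diagonal entries are $O(1/d)$. In the Galton--Watson tree for $\theta'$, mark each vertex $y$ of depth $t$ independently with law $\Pi_{\sigma_y\cdot}$, and form $\phi_y$ from the mark as in Step 3. The expectation in the hypothesis of Lemma \ref{lem:tree}(b) is then $O(d^{-1/2})$. That lemma, with $r=t-1$, gives $\E\|\pi^\phi-\pi^t\|\le2\kappa^t$. So $\|\pi^\phi-\pi^t\|>n^{-4}$ has negligible probability on this tree.

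Now repeat the count in the proof of Lemma \ref{lem:local}(a), exposing $G-B_{t-1}(v)$ before placing the last generation. A vertex with label $l$ and mark $j$ has at most $n_l\Pi_{lj}$ possible positions. So, for uniform $v$, the probability of seeing this value of $\Pi$ together with a given small marked tree is at most twice the probability of that tree in the marked process. Summing over $\Pi$ and $v$ proves the first claim.

On this event, the output differs from $\sigma^\star$ at $v$ only if two coordinates of $\pi_v^t+\zeta$ are within $2n^{-4}$ of each other. This has probability $O(n^{-2})$ for each $v$. \qed

\subsection{Proof of Lemma \ref{lem:decomp}}

We thin the errors of $\hat\sigma$ down to the oracle rate. Let $U_v$ be independent uniform variables on $[0,1]$, and put
\begin{gather*}
I_v=\one\{\hat\sigma_v\ne\sigma_v\},\qquad g_v=1-\pi_v^1(\hat\sigma_v),\qquad g_v^*=1-\max\pi_v^1,\\
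I_v^*=I_v\one\{U_vg_v\le g_v^*\},\qquad Z_v=I_v-I_v^*-(g_v-g_v^*).
\end{gather*}
Let $N^*=\sum_vI_v^*$, $S=\sum_vZ_v$ and $\Delta_1=\sum_v(g_v-g_v^*)$. Then $N^*\le N^\circ=N^*+\Delta_1+S$. With $\E_U$ denoting the mean over the $U_v$,
\begin{equation}\label{eq:w}
|I_v-g_v|\le w_v,\qquad g_v^*\le w_v,\qquad \E_UI_v^*\le2w_v,\qquad \E_U|Z_v|\le4w_v .
\end{equation}
For the third bound, note that if $w_v<1/2$ and $I_v=1$, then $g_v\ge\pi^1_v(\sigma_v)>1/2$.

\medskip\noindent{\bf Step 1: local resampling.}
For $0\le r<t$, call a family of bounded variables $Y_v$ \emph{$r$-centered} if:
\begin{itemize}
\item $Y_v$ is a function of $G$, $\hat\sigma_v$, $U_v$ and the labels on $B_{r+1}(v)$, with $\E_U|Y_v|\le Cw_{v,r}$;
\item $Y_v$ has mean zero when $U_v$ is redrawn and the labels on $B_r(v)$ are redrawn from the $\theta'$-posterior on $T_v^{r+1}$ given its depth-$(r+1)$ labels, with $\hat\sigma_v$ held fixed.
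\end{itemize}
Let $\mathcal G_v$ be generated by $G$, $\Lambda$, $\sigma_\Lambda$, the estimator's randomness, $(U_u)_{u\ne v}$, and the labels outside $B_r(v)$. We claim that for an $r$-centered family,
\begin{align}
\sum_v\E\big|\E[Y_v\mid\mathcal G_v]\big|&\le\sqrt n\,\kappa^{r+1},\label{eq:cond}\\
\E\Big|\sum_vY_v\Big|&\le\sqrt n\,\kappa^{r+1}+2\Big(\E\sum_v\sum_{u\in B_{2r+1}(v)}|Y_uY_v|\Big)^{1/2}.\label{eq:orth}
\end{align}

Suppose that $G[B_{r+1}(v)]$ is a small tree $T$ avoiding $\Lambda$, and that $\sigma$ is regular. Given $\mathcal G_v$, the law of the labels $\xi$ on $B_r(v)$ is proportional to
\[
\prod_{x\in B_r(v)}\alpha_{\xi_x}\prod_{\text{edges}}P_{\xi_x\xi_y}\prod_{\text{non-edges}}(1-P_{\xi_x\xi_y}).
\]
Here the last two products run over pairs meeting $B_r(v)$, and $\xi=\sigma$ elsewhere. The last product equals $\exp(-\sum_{x\in B_r(v)}d'_{\xi_x}+O((\delta+\delta_\sigma)d|T|))$. So this law is within a factor $1+O((\delta+\delta_\sigma)d|T|)$ of the tree posterior. Note that redrawing the labels changes $\delta_\sigma$ by less than $\delta$.

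In the remaining cases we bound $\E_U|Y_v|$ by $Cw_{v,r}$ and use Lemma \ref{lem:local}(a). The left side of (\ref{eq:cond}) is therefore at most
\[
C\sum_v\E\Big[w_{v,r}\big((\delta+\delta_\sigma)d|T_v^{r+1}|+p|T_v^{r+1}|^2+|\Lambda||T_v^{r+1}|/n\big)\Big].
\]
Given a regular $\sigma$, Lemmas \ref{lem:tree} and \ref{lem:local}(a) give $\E w_{v,r}\le\kappa^{r+1}$ for uniform $v$. Applying (\ref{eq:absorb}) and then averaging over $\sigma$ proves (\ref{eq:cond}).

For (\ref{eq:orth}), take $x>0$ and let $\psi(y)$ be $y/x$ truncated to $[-1,1]$. Then $|y|\le x+y\psi(y)$. In $\E[Y_v\psi(\sum_uY_u)]$, drop from the inner sum the terms with $u\in B_{2r+1}(v)$. This costs at most $x^{-1}\E\sum_{u\in B_{2r+1}(v)}|Y_uY_v|$, and the remaining inner sum is $\mathcal G_v$-measurable. Sum over $v$, apply (\ref{eq:cond}), and optimize $x$.

\medskip\noindent{\bf Step 2: the term $\Delta_1$.} We have
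\[
\Delta_1-\Delta=\sum_{r=1}^{t-1}\Big[\sum_v(\pi_v^{r+1}-\pi_v^r)(\hat\sigma_v)+\sum_v(\max\pi_v^r-\max\pi_v^{r+1})\Big].
\]
The terms $Y_v$ of the first inner sum are $r$-centered. By $2|Y_uY_v|\le Y_u^2+Y_v^2$ and (\ref{eq:absorb}), the double sum in (\ref{eq:orth}) has mean at most $\sum_v\E w_{v,r}|B_{2r+1}(v)|\le n\kappa^{r+1}$. So the first inner sum has $L^1$ norm at most $\sqrt{n\kappa^{r+1}}$.

Given a regular $\sigma$, the second inner sum has variance at most $n\kappa^{r+1}$ by Lemma \ref{lem:local}(b). Its mean is $n(\rho'_{r+1}-\rho'_r)+O(n(\delta+\delta_\sigma)\kappa^{r+1})$ by Lemmas \ref{lem:local}(a) and \ref{lem:stable}(a). Summing over $r\ge1$, and using Lemma \ref{lem:stable}(b) and (\ref{eq:scales}),
\begin{equation}\label{eq:delta}
\E|\Delta_1-\Delta-(\lambda-\lambda_1)|\le\sqrt n\,\kappa=o(\sqrt\nu).
\end{equation}
This gives the stated decomposition of $N^\circ$.

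\medskip\noindent{\bf Step 3: the term $S$.}
The family $Z_v$ is $0$-centered. By (\ref{eq:w}) and Lemma \ref{lem:local}(c), $\sum_{u\ne v}\E A_{uv}|Z_uZ_v|\le n\kappa^2=o(\nu)$. We bound the diagonal terms $Z_v^2\le|Z_v|$ in two ways.

On the tree for $\theta'$, $\E w_o=\E[1-\sum_k\pi^1(k)^2]\le2\rho_1'$. Hence $\sum_v\E|Z_v|=O(\nu)$. Also $|Z_v|\le Z_v+2(g_v-g_v^*)$, so (\ref{eq:cond}), (\ref{eq:delta}) and (\ref{eq:scales}) give $\sum_v\E|Z_v|\le2\E\Delta+o(\nu)$. Now (\ref{eq:orth}) yields the bound on $\E|S|$.

\medskip\noindent{\bf Step 4: the law of $N^*$.}
Fix $y\in\mathbb R$ and let $f(x)=e^{iyx/\sqrt\nu}$. For $I,J\in\{0,1\}$ and reals $R,R'$,
\begin{equation}\label{eq:lind}
f(R+I)-f(R+J)=(f(1)-1)(I-J)f(R')+O\big((I+J)|R-R'|/\nu\big).
\end{equation}

First replace the variables $I_v^*$, one at a time, by $J_v=\one\{U_v\le g_v^*\}$. At the step for $v$, let $R$ be the sum of all other current terms, and let $R'$ omit the neighbors of $v$. Then $R'$ is $\mathcal G_v$-measurable for $r=0$, and $I_v^*-J_v$ is $0$-centered. By (\ref{eq:cond}), (\ref{eq:w}) and Lemma \ref{lem:local}(c),
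\[
\Big|\E f(N^*)-\E f\Big(\sum_vJ_v\Big)\Big|\le C\frac{\sqrt n\,\kappa}{\sqrt\nu}+C\frac{n\kappa^2}\nu=o(1).
\]
The variables $J_v$ no longer involve the estimator.

Next condition on a regular $\sigma$, and replace the $J_v$, one at a time, by independent Bernoulli variables $J'_v$ with the same means. This time let $R'$ be $R$ computed in $G-v$. It is independent of $(J_v,J_v')$, so the first term of (\ref{eq:lind}) has mean zero. Only neighbors of $v$ contribute to $R-R'$. By Lemma \ref{lem:local}(c), the total error is again $O(n\kappa^2/\nu)=o(1)$.

A sum of independent Bernoulli variables is close to the Poisson law of the same mean: the total variation distance is at most the largest success probability \cite{BH}. Here that probability is at most $\kappa$. By Lemmas \ref{lem:local}(a) and \ref{lem:stable}, the mean is $\lambda_1+O(n(\delta+\delta_\sigma)\kappa)=\lambda_1+o_P(\sqrt\nu)$. Therefore
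\[
\E f(N^*)=\exp\big(\lambda_1(f(1)-1)\big)+o(1).
\]
Apply L\'evy's continuity theorem along subsequences on which $\lambda$ converges in $[0,\infty]$. If the limit is finite, $N^*$ converges to the corresponding Poisson law. Otherwise $(N^*-\lambda_1)/\sqrt\lambda$ converges to the standard normal law. In both cases the distribution functions converge uniformly, which proves the last claim. \qed

\subsection{Proof of Lemma \ref{lem:transfer}}

Draw i.i.d.\ labels $\sigma$. Obtain $\tilde\sigma$ with the prescribed sizes by moving uniformly chosen surplus vertices to the communities that are too small. By symmetry, $\tilde\sigma$ is uniform among labelings with these sizes. With high probability the set $\Gamma$ of moved vertices has $|\Gamma|\le n^{0.6}$, and $\delta_\sigma,\delta_{\tilde\sigma}\le\delta$. Condition on such a pair and on $\zeta$, and couple the two graphs so that they share $G-\Gamma$.

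Consider either graph. Let $I_v(G)=\one\{\sigma_v^\star\ne\sigma_v\}$ and $F(G)=\sum_vI_v(G)$. Define $I_v(G-\Gamma)$ and $F(G-\Gamma)$ by the same rule, with $I_v(G-\Gamma)=0$ for $v\in\Gamma$. Lemmas \ref{lem:local}(a) and \ref{lem:stable}(b) give
\[
\E F(G)=\lambda+O(n\delta\kappa+n^{-0.9}\lambda+n^{-1})=\lambda+o(\sqrt\nu).
\]

The difference $f_v=I_v(G)-I_v(G-\Gamma)$ vanishes unless $B_t(v)$ meets $\Gamma$. Let $v$ be uniform. Given that $T_v^t$ is isomorphic to a given small labeled tree, this event has probability $O(n^{-0.39})$ by Lemma \ref{lem:local}(a). Given $G-\Gamma$, with $v\notin\Gamma$ and a small ball there, it has probability at most $p|\Gamma|n^{0.01}=O(n^{-0.38})$. The second estimate also shows that $\E I_v(G-\Gamma)\le2\E I_v(G)=O(\nu/n)$. Hence $\E|f_v|=O(\nu n^{-1.38})$.

Lemma \ref{lem:local}(b) with $m=10$ now gives $\Var\sum_vf_v\le n^{1+o(1)}(\nu n^{-1.38})^{0.9}=o(\nu)$. So for both graphs,
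\[
F(G)=\lambda+F(G-\Gamma)-\E F(G-\Gamma)+o_P(\sqrt\nu),
\]
and the terms involving $G-\Gamma$ are the same for the two. \qed

\section{Proof of Theorem \ref{thm:gap}}

The relation $\lambda\sim\lambda_1$ is part of (\ref{eq:scales}). Assume that $p/q$ is bounded, and put $\rho=\lambda/n$. We show that $\rho-\rho_1\asymp d\rho_1^2$, which is the second claim. The third follows, because the distribution functions of $\Poi(\lambda)$ and $\Poi(\lambda_1)$ merge uniformly if and only if $\lambda-\lambda_1=o(\sqrt\nu)$.

Everything below takes place on the tree, with no upper bound on $d$. Let $e_k$ count the children of the root with label $k$, let $|e|=\sum_ke_k$, and let $\PP_k$ be the law given $\sigma_o=k$. Put $\beta=\log(p/q)\asymp1$, $\chi=n(p-q-\beta q)>0$ and $x_k=e_k-\alpha_knq$. Then
\[
\pi^1(k)\propto\exp(h_k),\qquad h_k=\log\alpha_k-\alpha_k\chi+\beta x_k .
\]
For large $C$, the Poisson tail and Lemma \ref{lem:tree}(a) give
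\begin{equation}\label{eq:tail}
\E\big[|e|\exp(|e|)\,;\,|e|>Cd\big]\le\exp(-d)\le\rho_1 .
\end{equation}

\subsection{Upper bound}

For a child $y$ of the root, let $\pi_y$ be $\pi^{r-1}$ computed in its subtree. Then
\[
\pi^r(k)\propto\pi^1(k)\prod_y\frac{\sum_lP_{kl}\pi_y(l)}{P_{k\sigma_y}}.
\]
The product is $\exp(O(X))$, where $X=\sum_y(1-\pi_y(\sigma_y))$. Thus $1-\max\pi^r\le\exp(CX)(1-\max\pi^1)$. Given the first generation, the terms of $X$ are independent, lie in $[0,1]$, and have mean at most $2\rho/\alpha_1$. By (\ref{eq:tail}) and $d\rho\to0$,
\[
\rho_r-\rho_1\le\E\big[(1-\max\pi^1)(\exp(C\rho|e|)-1)\big]\le Cd\rho_1^2 ,
\]
uniformly in $r$.

\subsection{Lower bound}

Let $\mathcal E$ be the set of count vectors with $|h_1-h_2|\le\beta/2$ and $h_i\le\min(h_1,h_2)$ for all $i\ge3$. On $\mathcal E$ we have $1-\max\pi^1\ge c$, so $\PP_k(\mathcal E)\le C\rho_1$ for every $k$.

\medskip\noindent{\bf Claim.} $\PP_1(\mathcal E)\ge c\rho_1$.

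\smallskip
Choose an integer $m_0=O(d)$ such that $e_1-e_2=m_0$ implies $|h_1-h_2|\le\beta/2$. The Bayes error is at most the sum of the pairwise overlaps of the laws of $e$. By thinning, the pair $(1,2)$ has the largest overlap. Hence
\[
\rho_1\le C\big(\PP_1\{e_1-e_2\le m_0\}+\PP_2\{e_1-e_2\ge m_0\}\big).
\]
Both tails are at most $C\exp(-H)$, by Markov's inequality for the square root of the likelihood ratio. Each law of $e_1-e_2$ is log-concave, and has a mode of mass at least $c/\sqrt d$ within $O(d)$ of $m_0$. This mode lies outside the tail, and log-concavity forces the masses in the tail to decay geometrically from $m_0$ at a rate bounded away from one. The two masses at $m_0$ are comparable. So $\PP_1\{e_1-e_2=m_0\}\ge c\rho_1$.

On this line $x_1\le x_2+O(1)$, because $\alpha_1\le\alpha_2$. Increasing both $e_1$ and $e_2$ by one multiplies the $\PP_1$-probability by $\alpha_1\alpha_2n^2pq/((e_1+1)(e_2+1))$. For a small constant $c_0$, this factor is at least one as long as $x_2\le2c_0d$. Only $O(d)$ points of the line have $x_2<c_0d$, so a constant fraction of its mass has $x_2\ge c_0d$. Independently, $x_i\le c_0d/2$ for all $i\ge3$ with high probability. In that case $h_i\le h_2-\beta c_0d/2+O(1)$, and the claim follows.

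\medskip
Let $\hat\sigma=\arg\max\pi^2$ and $\ell=\max\pi^1-\pi^1(\hat\sigma)\in[0,1]$, so that $\E\ell=\rho_2-\rho_1$. Call a child $y$ of the root \emph{pivotal} if $\sigma_y\in\{1,2\}$, the counts of its children lie in $\mathcal E$, and the counts of its siblings lie in $\mathcal E$. Let $Z$ be the number of pivotal children. Mecke's formula, the claim and (\ref{eq:tail}) give
\[
\E Z\ge\alpha_1M_{11}\PP_1(\mathcal E)^2\ge cd\rho_1^2,\qquad
\E Z(Z-1)\le Cd\rho_1^2\,\E\big[|e|\,;\,e\in\mathcal E\big]\le Cd^2\rho_1^3 .
\]

Switch the label of a pivotal child $y$ between $1$ and $2$. It stays pivotal. The weight of the configuration changes by a bounded factor, since the counts of its children lie in $\mathcal E$. The value $\hat\sigma$ does not change, since it does not use the labels at depth one. In each of the two configurations, $h_{\sigma_y}$ exceeds every other $h_k$ by at least $\beta/2$. So $\ell\ge c$ in at least one of them, and therefore $\E\ell Z\ge c\E Z$. Since $\ell Z\le\ell+Z(Z-1)$ and $d\rho_1\to0$,
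\[
\rho-\rho_1\ge\E\ell\ge c\E Z-\E Z(Z-1)\ge cd\rho_1^2 .
\]
This completes the proof. \qed

\end{document}
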